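\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\Pl}[1]{\mathcal{P}_{#1}}
\newcommand{\Sk}{\mathcal{M}}
\newcommand{\init}{m_{\mathsf{init}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\UP}{\mathsf{UP}}
\newcommand{\En}{\mathsf{En}}
\newcommand{\EC}{\mathsf{EC}}

\title{Characterizing Omega-Regularity without Bounding Memory:\\
Finite-Choice Determinacy of Games on Countable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
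We study zero-sum games on infinite graphs with colored edges.
Bouyer, Randour and Vandenhove proved that a winning condition is $\omega$-regular exactly when it is determined and both players can always play optimally using a finite automaton that reads colors.
We show that such a characterization needs no restriction on memory.
Call a strategy \emph{finite-choice} if it uses finitely many of the edges leaving each state; it may select among them using the whole history.
Over a finite set of colors, we prove that a condition is $\omega$-regular if and only if, from every state of every countable game graph, one of the players has a finite-choice winning strategy.
The same holds over infinite sets of colors, provided that game graphs may have uncolored edges.
For conditions with finitely many residuals, such as prefix-independent ones, it is even enough that the winner uses finitely many edges per state \emph{in each single play}.
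The proof goes through a Ramsey-type characterization of $\omega$-regular languages.
Examples show that the hypothesis cannot be restricted to one of the players or to one-player graphs, and that the provisos on uncolored edges and on residuals are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subparagraph*{Games on graphs.}
In a game on a graph, two players $\Pl1$ and $\Pl2$ move a token forever along the edges of an \emph{arena}.
Each state belongs to one of them, and its owner picks the next edge.
Edges carry \emph{colors}, so a play spells an infinite word.
Player $\Pl1$ wants this word to lie in a given language, the \emph{winning condition}, and $\Pl2$ wants the opposite.
In reactive synthesis, a winning strategy is a controller, and one would like it to be simple.

\subparagraph*{Strategy complexity.}
Simplicity is usually measured by \emph{memory}.
A finite memory is \emph{chromatic} if it is updated by reading colors, and \emph{general} if it may read the edges of the arena.
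A still more liberal notion is \emph{locally finite memory}~\cite{CO25a}, where each state of the arena is visited with finitely many memory states, with no common bound.

In an infinitely branching arena, each of these notions limits a strategy in two ways.
It limits what the strategy knows about the past.
As a side effect, it also limits what the strategy does: only finitely many of the edges leaving a state are ever taken.
We isolate this side effect and call it \emph{finite choice}.
A finite-choice strategy may depend on the full history and need not be computable.
In a finitely branching arena, every strategy is finite-choice.

\subparagraph*{$\omega$-regular languages.}
Games with an $\omega$-regular condition are determined, and chromatic finite memory suffices for both players~\cite{Mos84,Zie98}.
Colcombet and Niwi\'nski~\cite{CN06} proved a first converse: the only prefix-independent conditions that are memoryless-determined in all arenas are the parity conditions.
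Bouyer, Randour and Vandenhove~\cite{BRV23} then showed that every chromatic-finite-memory determined condition is $\omega$-regular.
Their proof builds a parity automaton from the memory structure of the players, so it depends on the hypothesis supplying a finite automaton over colors.
They left open how general and chromatic finite memory compare in infinite arenas.
Kozachinskiy~\cite{Koz24} observed that one could separate them by finding a condition over finitely many colors that is not $\omega$-regular and has finite general memory for both players.

\subparagraph*{Contributions.}
We prove that finite choice alone forces $\omega$-regularity (Theorem~\ref{thm:char}).
\begin{quote}
\emph{A condition over finitely many colors is $\omega$-regular if and only if, from every state of every countable arena, one of the players has a finite-choice winning strategy.}
\end{quote}
Compared with~\cite{BRV23}, strategies may use unrestricted memory, and they may depend on the initial state.
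Only countable arenas are involved, and we make no topological assumption on the condition.
For infinitely many colors, the theorem holds once arenas may contain uncolored edges.

When the condition has finitely many residuals, the hypothesis can be weakened again.
The winner may then use infinitely many edges at a state, as long as no single play contains infinitely many of them.

It follows that, over finitely many colors, determinacy with chromatic finite memory, with general finite memory, with locally finite memory and with finite choice are all the same property (Corollary~\ref{cor:collapse}).
In particular, no determined condition provides the separation suggested in~\cite{Koz24}.

Our hypothesis supplies no automaton, so we need a different route to $\omega$-regularity.
We introduce a Ramsey property of cycles, which relaxes the cycle-consistency of~\cite{BRV23}.
Together with having finitely many residuals, it characterizes the $\omega$-regular languages over any set of colors.
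We derive it from finite choice by means of games in which one player announces a number and the other must answer with a word from a set that shrinks as the number grows.

\subparagraph*{Related works.}
The closest results are those of~\cite{CN06,BRV23}.
Berthon and Le Roux~\cite{BL26} treat memoryless determinacy when colors are on states.
The memory of a single player was characterized through universal graphs by Casares and Ohlmann~\cite{CO25a}, who also showed how to compute it for $\omega$-regular conditions~\cite{CO25b}.
Strategies with moves of bounded length, a restriction similar to ours, have been studied in Banach--Mazur games~\cite{BM13}.
Boja\'nczyk, Kelmendi, Stefa\'nski and Zetzsche~\cite{BKSZ20} relate non-regularity to unboundedness through a different game, in order to prove undecidability of extensions of monadic second-order logic.

We borrow several classical ideas.
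Section~\ref{sec:proof1} turns a Banach--Mazur strategy into countably many dense requirements, as in~\cite{Oxt57}, and it applies Silver's theorem~\cite{Sil70}.
Section~\ref{sec:proof2} uses a variant of Arnold's congruence~\cite{Arn85} and B\"uchi's factorization argument (see~\cite{PP04}).
The device of bracketing one infinite product in two ways comes from~\cite{CN06,BRV23}.

\subparagraph*{Structure.}
Section~\ref{sec:prelim} recalls the setting.
Section~\ref{sec:concepts} introduces our notions and states the results, which are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.
Section~\ref{sec:app} gives applications and counterexamples.

\section{Preliminaries}\label{sec:prelim}

Fix a non-empty set $C$ of colors.
We write $C^*$, $C^+$ and $C^\omega$ for the finite, non-empty finite, and infinite words, and $\eps$ for the empty word.
For $Z\subseteq C^+$, the set $Z^\omega$ consists of all infinite products of words of $Z$.

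\subparagraph*{Arenas.}
An \emph{arena} has a set of states $S=S_1\uplus S_2$ and a set of edges $E\subseteq S\times C\times S$, with at least one edge leaving each state.
For $p\in\{1,2\}$, player $\Pl p$ controls $S_p$, and its opponent is $\Pl{3-p}$.
The arena is \emph{countable} if $S$ and $E$ are, and \emph{one-player} if one player controls every state.
\emph{Histories} are finite paths and \emph{plays} are infinite paths.

We adopt the following convention.
\textbf{If $C$ is infinite, and only then, arenas may also contain \emph{silent} edges $(s,\eps,s')$}, no two of which are consecutive.
In all cases, a play spells a word of $C^\omega$.
For finite $C$, our arenas are exactly those of~\cite{BRV23}.

When describing arenas, we label edges with non-empty finite words or with infinite words.
Such an edge stands for a path spelling that word through fresh states, each with a single outgoing edge.

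\subparagraph*{Conditions and strategies.}
A \emph{condition} is a set $W\subseteq C^\omega$.
We put $W_1=W$ and $W_2=C^\omega\setminus W$.
A \emph{strategy} of $\Pl p$ maps each history ending in a state of $S_p$ to an edge leaving that state.
It is \emph{winning from $s$} if all plays from $s$ consistent with it spell a word of $W_p$.
At most one player has a winning strategy from a given state.
A strategy is \emph{optimal} if it is winning from every state from which its owner has a winning strategy.
A condition is \emph{determined} in an arena if from each state one of the players has a winning strategy.

\subparagraph*{Skeletons and memory.}
A \emph{skeleton} $\Sk$ is a complete deterministic automaton over $C$ with no acceptance condition.
It has a finite set $M$ of states, all reachable from an initial state $\init$.
We write $m\cdot u$ for the state reached from $m$ by reading $u$, and we set
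\[
L_{m,m'}=\{u\in C^+\mid m\cdot u=m'\},\qquad L_m=L_{m,m}.
\]
Words of $L_m$ are called \emph{cycles on $m$}.
A strategy is \emph{based on $\Sk$} if its move depends only on the current state of the arena and on $\init\cdot u$, where $u$ is the word spelled so far.
A condition is \emph{chromatic-finite-memory determined} if there is a skeleton $\Sk$ such that, in every arena, the condition is determined and both players have optimal strategies based on $\Sk$.

A strategy has \emph{general finite memory} if it is based, in the same sense, on a finite automaton reading edges.
It has \emph{locally finite memory} if this automaton may be infinite, but each state of the arena is reached together with only finitely many of its states.

\subparagraph*{$\omega$-regular languages.}
A language of finite words is \emph{regular} if it is recognized by a skeleton with accepting states.
A condition is \emph{$\omega$-regular} if it is recognized by a skeleton with a parity condition on its transitions, using finitely many priorities.
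We use two classical facts.
\begin{enumerate}
\item[(F1)] Finite unions of sets $UV^\omega$, with $U,V\subseteq C^+$ regular, are $\omega$-regular~\cite{Mos84,PP04}.
\item[(F2)] Every $\omega$-regular condition is chromatic-finite-memory determined~\cite{Mos84,Zie98}.
\end{enumerate}
Fact (F1) extends to infinite $C$, because finitely many skeletons distinguish only finitely many classes of colors.
Fact (F2) follows from memoryless determinacy of parity games, by taking the product of the arena with a parity automaton.
It also covers silent edges: in the product, they keep the state of the automaton and get the least significant priority.

\subparagraph*{Right congruence.}
The \emph{residual} of $u\in C^*$ is $u^{-1}W=\{\alpha\in C^\omega\mid u\alpha\in W\}$.
We write $u\sim v$ if $u$ and $v$ have the same residual.
If $\sim$ has finite index, its classes form a skeleton $\Sk_\sim$.
If it has a single class, $W$ is \emph{prefix-independent}.

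Following~\cite{BRV23}, we say that $W$ is \emph{$\Sk$-prefix-independent} if $\init\cdot u=\init\cdot v$ implies $u\sim v$.
This holds for $\Sk=\Sk_\sim$ whenever $\sim$ has finite index.
For an $\Sk$-prefix-independent $W$, we write $m^{-1}W_p$ for the set $u^{-1}W_p$, where $u$ is any word with $\init\cdot u=m$.
Then, for all $v\in C^*$ and $\alpha\in C^\omega$,
\begin{equation}\label{eq:shift}
v\alpha\in m^{-1}W_p\iff \alpha\in(m\cdot v)^{-1}W_p .
\end{equation}
In particular, adding or removing a leading cycle on $m$ does not affect membership in $m^{-1}W_p$.

\subparagraph*{Ramsey theory.}
By \emph{Ramsey's theorem}, every map from the pairs $i<j$ of $\IN$ to a finite set is constant on the pairs of some infinite set.
We also need an infinite-dimensional version.
View subsets of $\IN$ as points of $\{0,1\}^\omega$.
A family of subsets is \emph{analytic} if it is a continuous image of a closed subset of $B^\omega$, for some countable discrete set $B$.

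\begin{theorem}[Silver~\cite{Sil70}]\label{thm:silver}
Let $\mathcal X$ be an analytic family of infinite subsets of $\IN$.
Every infinite subset of $\IN$ has an infinite subset $H$ whose infinite subsets are either all in $\mathcal X$ or all outside $\mathcal X$.
\end{theorem}

\section{Concepts and main results}\label{sec:concepts}

We introduce one notion about strategies and one about languages.

\subparagraph*{Finite choice.}
\begin{definition}
Let $\sigma$ be a strategy of $\Pl p$.
\begin{itemize}
\item It is \emph{finite-choice} if, for each $s\in S_p$, it takes finitely many values on the histories ending in $s$.
\item It is \emph{weakly finite-choice} from $s_0$ if, for each $s\in S_p$, each play from $s_0$ consistent with $\sigma$ contains finitely many distinct edges leaving $s$.
\end{itemize}
A condition is \emph{(weakly) finite-choice determined} if, from every state of every countable arena, one of the players has a (weakly) finite-choice winning strategy.
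\end{definition}

\begin{example}\label{ex:up}
Let $\UP$ be the set of ultimately periodic words over $\{a,b\}$.
Suppose that $\Pl2$ controls a single state with two loops, colored $a$ and $b$.
Then $\Pl2$ wins with a finite-choice strategy, but with no finite-memory strategy.

Now consider a game in which, repeatedly, $\Pl2$ announces a number $N\ge1$ along an edge colored $a$, and $\Pl1$ answers with a word $b^n$, where $n\ge N$.
Player $\Pl2$ wins by always announcing a number larger than the last $n$.
If $\Pl2$ uses only finitely many numbers, then $\Pl1$ wins by repeating one large $n$.
So $\UP$ is not finite-choice determined.
\end{example}

\subparagraph*{A Ramsey property of cycles.}
Let $W$ be $\Sk$-prefix-independent.
A non-empty set $Z\subseteq L_m$ is \emph{$p$-homogeneous} (at $m$) if $Z^\omega\subseteq m^{-1}W_p$.
It is \emph{homogeneous} if this holds for some $p\in\{1,2\}$.

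\begin{definition}
An $\Sk$-prefix-independent condition is \emph{$\Sk$-cycle-Ramsey} if, for every $m\in M$ and every family $(z_{i,j})_{i<j}$ of cycles on $m$ indexed by pairs of natural numbers, there is an infinite $H\subseteq\IN$ such that $\{z_{i,j}\mid i,j\in H,\ i<j\}$ is homogeneous.
\end{definition}

By renumbering, $H$ can then be found inside any given infinite set.

For an $\Sk$-prefix-independent condition, the \emph{$\Sk$-cycle-consistency} of~\cite{BRV23} says that each non-empty set $\{z\in L_m\mid z^\omega\in m^{-1}W_p\}$ is homogeneous.
By Ramsey's theorem, it implies our property.
The converse fails.

\begin{example}
Let $W$ be the set of words over $\{a,b\}$ in which both colors occur infinitely often, and let $\Sk$ have one state.
Then $W$ is not $\Sk$-cycle-consistent, since $a^\omega$ and $b^\omega$ are outside $W$ while $(ab)^\omega$ is in $W$.
It is $\Sk$-cycle-Ramsey: choose $H$ so that all the words $z_{i,j}$ contain the same set of colors.
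\end{example}

\subparagraph*{Main results.}
The technical core of the paper is the following statement.

\begin{theorem}\label{thm:tech}
Let $W\subseteq C^\omega$ be a condition and $\Sk$ a skeleton.
\begin{enumerate}
\item If $W$ is finite-choice determined, then $\sim$ has finite index.
If $W$ is weakly finite-choice determined and $\Sk$-prefix-independent, then $W$ is $\Sk$-cycle-Ramsey.
\item If $W$ is $\Sk$-prefix-independent and $\Sk$-cycle-Ramsey, then $W$ is $\omega$-regular.
\end{enumerate}
\end{theorem}

The two items are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.
We first draw their consequences.

\begin{theorem}[Characterization]\label{thm:char}
Let $W\subseteq C^\omega$, with silent edges allowed in arenas if $C$ is infinite.
The following are equivalent:
\begin{enumerate}
\item $W$ is $\omega$-regular;
\item $W$ is finite-choice determined;
\item $\sim$ has finite index and $W$ is weakly finite-choice determined;
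\item $\sim$ has finite index and $W$ is $\Sk_\sim$-cycle-Ramsey.
\end{enumerate}
\end{theorem}
\begin{proof}
A strategy based on a skeleton uses at most $|M|$ edges at each state, so (F2) gives $1\Rightarrow2$.
Finite-choice strategies are weakly finite-choice, so the first item of Theorem~\ref{thm:tech} gives $2\Rightarrow3\Rightarrow4$.
Its second item gives $4\Rightarrow1$.
\end{proof}

\begin{corollary}[From finite choice to chromatic memory]\label{cor:collapse}
Let $C$ be finite.
Suppose that, from every state of every countable arena, one of the players has a winning strategy for $W$ that is finite-choice, for instance one with general finite memory or locally finite memory.
Then $W$ is chromatic-finite-memory determined, in arenas of every cardinality.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:char} with (F2).
\end{proof}

The second item of Theorem~\ref{thm:tech} also gives a short proof, for any $C$, of the result of~\cite{BRV23} that $\Sk$-prefix-independent and $\Sk$-cycle-consistent conditions are $\omega$-regular.
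Under that stronger hypothesis, they show in addition that a parity automaton can be defined on $\Sk$ itself.
We do not recover this, and it is false under our hypothesis, as the last example shows.

\section{Two consequences of finite-choice determinacy}\label{sec:proof1}

This section proves the first item of Theorem~\ref{thm:tech}.

\subparagraph*{Finitely many residuals.}
We start with an elementary extraction lemma, which is used again in Section~\ref{sec:proof2}.

\begin{lemma}\label{lem:split}
Let $f\colon R\times K\to\{1,2\}$ have infinitely many distinct rows $f(r,\cdot)$.
There are $p\in\{1,2\}$ and sequences $(r_i)_{i\in\IN}$ in $R$ and $(k_i)_{i\in\IN}$ in $K$ such that
\[
f(r_i,k_i)=p\quad\text{and}\quad f(r_j,k_i)=3-p\qquad\text{for all }i<j.
\]
\end{lemma}
\begin{proof}
Let $R_0\subseteq R$ be an infinite set of elements with pairwise distinct rows.
Given an infinite $R_i\subseteq R_0$, choose $k_i$ such that $f(\cdot,k_i)$ takes both values on $R_i$.
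One of these values is taken on an infinite set $R_{i+1}\subseteq R_i$.
Choose $r_i\in R_i$ on which the other is taken.
For $j>i$ we have $r_j\in R_{i+1}$, so $f(r_j,k_i)\ne f(r_i,k_i)$.
Finally, pass to a subsequence on which $f(r_i,k_i)$ is constant.
\end{proof}

\begin{lemma}\label{lem:index}
If $W$ is finite-choice determined, then $\sim$ has finite index.
\end{lemma}
\begin{proof}
Suppose not.
For $u\in C^+$ and $\alpha\in C^\omega$, let $f(u,\alpha)$ be the $q$ such that $u\alpha\in W_q$.
Lemma~\ref{lem:split} gives $p$ and words $u_i,\alpha_i$ with $u_i\alpha_i\in W_p$ and $u_j\alpha_i\notin W_p$ for all $i<j$.
Build an arena in which $\Pl{3-p}$ moves from $s_0$ to $s$ by choosing some $u_j$, after which $\Pl p$ leaves $s$ by choosing some $\alpha_i$.
Player $\Pl p$ wins from $s_0$ by answering $u_j$ with $\alpha_j$.
A finite-choice strategy only uses words $\alpha_i$ with $i\le N$, for some $N$, so it loses against $u_{N+1}$.
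Hence neither player has a finite-choice winning strategy from $s_0$.
\end{proof}

\subparagraph*{Setting for the Ramsey property.}
For the rest of the section, \textbf{$W$ is weakly finite-choice determined and $\Sk$-prefix-independent}.
Fix $m\in M$, a word $w$ with $\init\cdot w=m$, and a family $(z_{i,j})_{i<j}$ of cycles on $m$.
Homogeneity is always meant at $m$.
Each arena below is played from the start of an initial path spelling $w$, which is empty if $w=\eps$.

We may assume that all the $z_{i,j}$ belong to $aC^+$ for a single $a$ that is allowed as the label of an edge.
If $C$ is infinite, take $a=\eps$.
If $C$ is finite, Ramsey's theorem lets us restrict the indices so that all the $z_{i,j}$ start with the same color $a$, and either all or none of them have length one.
In the former case they form the set $\{a\}$, which is homogeneous, and there is nothing left to prove.

\subparagraph*{Two ways to use finite choice.}
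The first is a compactness property.

\begin{lemma}\label{lem:compact}
Let $Z\subseteq L_m$ be countable and non-empty.
If all non-empty finite subsets of $Z$ are $p$-homogeneous, then so is $Z$.
\end{lemma}
\begin{proof}
Consider the one-player arena of $\Pl{3-p}$ in which $w$ leads to a state $s$ with one loop for each $z\in Z$.
If $Z$ is not $p$-homogeneous, then $\Pl{3-p}$ can win.
It therefore wins with a play that leaves $s$ by finitely many distinct edges.
The corresponding loops form a finite subset of $Z$ that is not $p$-homogeneous.
\end{proof}

The second generalizes Example~\ref{ex:up}.
Let $Z_0\supseteq Z_1\supseteq\cdots$ be non-empty countable subsets of $L_m\cap aC^+$.
In the \emph{threshold arena of $\Pl p$} for this sequence (Figure~\ref{fig:threshold}), the word $w$ leads to a state $s$ of $\Pl p$.
For each $N\in\IN$, an edge labeled $a$ goes from $s$ to a state $t_N$ of the opponent.
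For each word $ay\in Z_N$, an edge labeled $y$ goes from $t_N$ back to $s$.
So in each round $\Pl p$ \emph{announces} a number $N$, and the opponent picks the word of $Z_N$ spelled during that round.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,every node/.style={font=\small}]
\node[draw,circle,minimum size=7mm] (i) at (-2.2,0) {};
\node[draw,circle,minimum size=7mm] (s) at (0,0) {$s$};
\node[draw,minimum size=7mm] (t) at (4.2,0) {$t_N$};
\node at (4.2,0.9) {$\vdots$};
\node at (4.2,-0.7) {$\vdots$};
\draw[->] (-3.1,0) -- (i);
\draw[->] (i) -- node[above] {$w$} (s);
\draw[->] (s) to[bend left=22] node[above] {$a$} (t);
\draw[->,very thick] (t) to[bend left=22] node[below] {any $y$ with $ay\in Z_N$} (s);
\end{tikzpicture}
\caption{The threshold arena of $\Pl p$. There is one state $t_N$ for each $N\in\IN$, controlled by $\Pl{3-p}$.}
\label{fig:threshold}
\end{figure}

\begin{lemma}[Uniform threshold]\label{lem:threshold}
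If $\Pl p$ has a winning strategy in its threshold arena for $(Z_N)_{N\in\IN}$, then some $Z_N$ is $p$-homogeneous.
\end{lemma}
\begin{proof}
Player $\Pl p$ has a weakly finite-choice winning strategy $\sigma$.
We claim that there are a history $h$, consistent with $\sigma$ and ending in $s$, and a number $N$, such that $\sigma$ announces at most $N$ after $h$ and after every consistent extension of $h$.
Otherwise, by repeatedly extending a history until a larger number is announced, we would build a consistent play that leaves $s$ by infinitely many distinct edges.

From $h$ on, the opponent can pick any word of $Z_N$ in every round, because the sets decrease.
So $uZ_N^\omega\subseteq W_p$, where $u$ is the word spelled by $h$.
This word consists of $w$ followed by cycles on $m$, hence $\init\cdot u=m$.
\end{proof}

\subparagraph*{Sparse products.}
A \emph{block} is a non-empty finite subset of $\IN$ of even size.
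We write $b<b'$, and say that $b'$ is \emph{above} $b$, if all elements of $b$ are smaller than all elements of $b'$.
For a block or an infinite set $X=\{n_1<n_2<\cdots\}$, let
\[
z(X)=z_{n_1,n_2}\,z_{n_3,n_4}\,z_{n_5,n_6}\cdots .
\]
For a block $b$, we have $z(b)\in L_m\cap aC^+$.
For blocks $b_0<b_1<\cdots$, we have $z(\bigcup_t b_t)=z(b_0)z(b_1)\cdots$.

By announcing increasing numbers, a player can force the outcome to be of the form $z(X)$.
We therefore look for an infinite $H$ such that the same player wins $z(X)$ for all infinite $X\subseteq H$.
For Borel $W$, Theorem~\ref{thm:silver} gives this directly.
For arbitrary sets, Prikry~\cite{Pri76} derives such a property from the determinacy of games whose moves are reals, which our hypothesis does not provide.
We proceed in two steps.
A Banach--Mazur game shows that some $z(X)$ has a homogeneous factorization.
We then use compactness to apply Theorem~\ref{thm:silver} to the existence of such a factorization.

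\begin{lemma}\label{lem:bm}
Every infinite $H\subseteq\IN$ contains blocks $b_0<b_1<\cdots$ such that $\{z(b_t)\mid t\in\IN\}$ is homogeneous.
\end{lemma}
\begin{proof}
All blocks in this proof are subsets of $H$.
In the \emph{block game}, after $w$, the players alternately choose blocks, each above the previous one, with $\Pl1$ moving first.
Choosing $b$ spells $z(b)$.
This game has a countable arena, whose states record the player to move and the largest number used so far.
So some player $\Pl p$ has a winning strategy $\tau$.
We view $\tau$ as a map from sequences of blocks to blocks, picking any one block when several give the same edge.

A \emph{situation} is a pair $(\pi,c)$.
Here $\pi$ is a finite sequence of moves, consistent with $\tau$, after which $\Pl{3-p}$ is to move, and $c$ is empty or a block above the moves of $\pi$.
We think of $c$ as the beginning of the next move of $\Pl{3-p}$.
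A block $b$ \emph{advances} $(\pi,c)$ if it is above $\pi$ and $c$ and can be written as
\[
b=b'\cup b^*\cup b''\qquad\text{with}\qquad b'<b^*<b''\quad\text{and}\quad b^*=\tau(\pi,\,c\cup b'),
\]
where $b'$ is a block and $b''$ is a block or is empty.
In this case $\bigl((\pi,\,c\cup b',\,b^*),\,b''\bigr)$ is again a situation, which we call a \emph{successor} of $(\pi,c)$ by $b$.

There are countably many situations; list them as $(\pi_k,c_k)_{k\in\IN}$.
Let $D_N$ be the set of blocks that advance $(\pi_k,c_k)$ for all $k\le N$.
Then $D_N$ contains blocks with arbitrarily large minimum.
Indeed, take any block $d_0$ above these $N+1$ situations, and put
\[
d_{k+1}=d_k\cup\tau(\pi_k,\,c_k\cup d_k)\qquad(0\le k\le N).
\]
The block $d_{N+1}$ has the same minimum as $d_0$, and it advances $(\pi_k,c_k)$ with $b'=d_k$.

Let $Z_N=\{z(b)\mid b\in D_N\}$.
We show that $\Pl p$ wins its threshold arena for $(Z_N)_{N\in\IN}$.
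It maintains a current situation, starting from $(\pi_{\mathsf{init}},\emptyset)$.
The sequence $\pi_{\mathsf{init}}$ consists of the first move of $\tau$ if $p=1$, and is empty if $p=2$.
In situation $(\pi_N,c_N)$, it announces $N$.
The opponent picks a word of the form $z(b)$ with $b\in D_N$, and $\Pl p$ passes to a successor by such a $b$.

The first components of the successive situations grow into an infinite play of the block game that is consistent with $\tau$.
Each leftover $b''$ is absorbed in the next round.
So if $y_1,y_2,\ldots$ are the words picked by the opponent, this play spells $w\,v\,y_1y_2\cdots$, where $v$ is spelled by $\pi_{\mathsf{init}}$.
This word is in $W_p$.
As $v$ is empty or a cycle on $m$, \eqref{eq:shift} gives $wy_1y_2\cdots\in W_p$, as required.

By Lemma~\ref{lem:threshold}, some $Z_N$ is homogeneous.
It remains to choose $b_0<b_1<\cdots$ in $D_N$.
\end{proof}

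\begin{lemma}\label{lem:sparse}
There are $p\in\{1,2\}$ and an infinite $H\subseteq\IN$ such that $z(X)\in m^{-1}W_p$ for all infinite $X\subseteq H$.
\end{lemma}
\begin{proof}
Let $B$ be the countable set of all blocks.
For $p\in\{1,2\}$, let $K_p\subseteq B^\omega$ consist of the sequences $b_0<b_1<\cdots$ such that $\{z(b_0),\ldots,z(b_t)\}$ is $p$-homogeneous for every $t$.
Each of these requirements concerns a finite prefix of the sequence, so $K_p$ is closed, however complex $W$ may be.
The map $(b_t)_t\mapsto\bigcup_tb_t$ is continuous on $K_p$, since $b_0,\ldots,b_n$ determine whether $n$ is in the union.
Its image $\mathcal X_p$ is therefore analytic.

Apply Theorem~\ref{thm:silver} to $\mathcal X_1$ and then to $\mathcal X_2$.
We get an infinite $H$ such that, for each $p$, either all or none of the infinite subsets of $H$ are in $\mathcal X_p$.
By Lemma~\ref{lem:bm}, some subset of $H$ is in $\mathcal X_1\cup\mathcal X_2$.
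So for some $p$, every infinite $X\subseteq H$ is the union of a sequence $(b_t)_t\in K_p$.
By Lemma~\ref{lem:compact}, the set $\{z(b_t)\mid t\in\IN\}$ is then $p$-homogeneous.
Hence $z(X)=z(b_0)z(b_1)\cdots\in m^{-1}W_p$.
\end{proof}

\subparagraph*{Wrap-up.}
A last threshold arena takes us from sparse products to arbitrary products.

\begin{proof}[Proof of the first item of Theorem~\ref{thm:tech}]
The claim about $\sim$ is Lemma~\ref{lem:index}.
For the other claim, take $p$ and $H$ from Lemma~\ref{lem:sparse}, and let
\[
Z_N=\{z_{i,j}\mid i,j\in H,\ N\le i<j\}.
\]
In its threshold arena for these sets, let $\Pl p$ first announce $0$.
Whenever the opponent answers an announcement $N$, the player writes the answer as $z_{i,j}$ with $i,j\in H$ and $N\le i<j$, and announces $j+1$ next.
Every resulting play spells $w\,z(X)$ for an infinite $X\subseteq H$, so this strategy is winning.
By Lemma~\ref{lem:threshold}, some $Z_N$ is homogeneous.
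Thus $\{n\in H\mid n\ge N\}$ is the required set of indices.
\end{proof}

\section{From the Ramsey property to \texorpdfstring{$\omega$}{omega}-regularity}\label{sec:proof2}

We now prove the second item of Theorem~\ref{thm:tech}.
Throughout this section, \textbf{$W$ is $\Sk$-prefix-independent and $\Sk$-cycle-Ramsey}.
We define a congruence on finite words, show that it has finite index, and express $W$ using its classes.

\subparagraph*{A congruence.}
For $u,v\in C^+$, write $u\approx v$ if, for every $m\in M$,
\begin{itemize}
\item $m\cdot u=m\cdot v$, and
\item for all $y\in C^*$ with $m\cdot uy=m$, we have $(uy)^\omega\in m^{-1}W\iff(vy)^\omega\in m^{-1}W$.
\end{itemize}
This is an equivalence relation.

\begin{lemma}\label{lem:cong}
If $u\approx v$ and $x\in C^+$, then $ux\approx vx$ and $xu\approx xv$.
\end{lemma}
\begin{proof}
The first requirement is clearly preserved.
The second one for $ux\approx vx$ is an instance of the one for $u\approx v$, with $xy$ in place of $y$.
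For $xu\approx xv$, suppose that $m\cdot xuy=m$ and let $m'=m\cdot x$.
Then $m'\cdot uyx=m'$.
Since $(xuy)^\omega=x(uyx)^\omega$, and likewise for $v$, \eqref{eq:shift} gives
\begin{align*}
(xuy)^\omega\in m^{-1}W&\iff(uyx)^\omega\in m'^{-1}W\\
&\iff(vyx)^\omega\in m'^{-1}W\iff(xvy)^\omega\in m^{-1}W.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:finite}
The relation $\approx$ has finite index.
\end{lemma}
\begin{proof}
Let $m,m'\in M$.
For $u\in L_{m,m'}$ and $y\in C^*$ with $m'\cdot y=m$, let $f_{m,m'}(u,y)$ be the $q$ such that $(uy)^\omega\in m^{-1}W_q$.
The class of a word $u$ is determined by the map $m\mapsto m\cdot u$ and by the rows $f_{m,m\cdot u}(u,\cdot)$ for $m\in M$.
So it suffices to show that each $f_{m,m'}$ has finitely many distinct rows.

Suppose that $f_{m,m'}$ has infinitely many.
Lemma~\ref{lem:split} gives $p$ and words $u_i,y_i$ with
\[
(u_iy_i)^\omega\in m^{-1}W_p\quad\text{and}\quad(u_jy_i)^\omega\in m^{-1}W_{3-p}\qquad\text{for all }i<j.
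\]
By~\eqref{eq:shift}, the second property means that $(y_iu_j)^\omega\in m'^{-1}W_{3-p}$.

Apply the Ramsey property at $m$ to the family $z_{i,j}=u_iy_i$.
Inside the resulting set of indices, apply it at $m'$ to the family $z'_{i,j}=y_iu_j$.
We obtain $H=\{h_0<h_1<\cdots\}$ on which both families are homogeneous.
Given their periodic products, the first is $p$-homogeneous at $m$ and the second is $(3-p)$-homogeneous at $m'$.
Now consider the word
\[
(u_{h_0}y_{h_0})(u_{h_1}y_{h_1})(u_{h_2}y_{h_2})\cdots=u_{h_0}\,(y_{h_0}u_{h_1})(y_{h_1}u_{h_2})\cdots .
\]
The left-hand side is in $m^{-1}W_p$.
By~\eqref{eq:shift}, the right-hand side is in $m^{-1}W_{3-p}$.
This is a contradiction.
\end{proof}

\subparagraph*{Recovering $W$.}
The congruence only records information about ultimately periodic words; for $\UP$ it has a single class.
We use the Ramsey property once more to handle all other words.
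Call $(m,V)$ a \emph{linked pair} if $V$ is a class of $\approx$ with $VV\subseteq V$ and $V\subseteq L_m$.

\begin{lemma}\label{lem:linked}
If $(m,V)$ is a linked pair, then $V$ is homogeneous at $m$.
\end{lemma}
\begin{proof}
Taking $y=\eps$ in the definition of $\approx$, we find a single $p$ such that $v^\omega\in m^{-1}W_p$ for all $v\in V$.
Let $v_0,v_1,\ldots\in V$, and put $z_{i,j}=v_i\cdots v_{j-1}\in V$.
This family is homogeneous on some $H=\{h_0<h_1<\cdots\}$, and by the choice of $p$ it is $p$-homogeneous there.
Therefore
\[
v_{h_0}v_{h_0+1}\cdots=z_{h_0,h_1}z_{h_1,h_2}\cdots\in m^{-1}W_p .
\]
Adding the leading cycles $v_0,\ldots,v_{h_0-1}$ gives $v_0v_1\cdots\in m^{-1}W_p$.
\end{proof}

\begin{proof}[Proof of the second item of Theorem~\ref{thm:tech}]
Let $\alpha\in C^\omega$.
By Lemma~\ref{lem:finite} and Ramsey's theorem, we can write $\alpha=uv_0v_1\cdots$ so that all the words $v_i\cdots v_{j-1}$, for $i<j$, lie in one class $V$.
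Since $v_0$, $v_1$ and $v_0v_1$ are in $V$, Lemma~\ref{lem:cong} gives $VV\subseteq V$.
Let $m=\init\cdot uv_0$.
For $v\in V$ we have $v_0v\approx v_0$, hence $m\cdot v=m$.
So $(m,V)$ is a linked pair and $\alpha\in L_{\init,m}V^\omega$.

Thus the finitely many sets $L_{\init,m}V^\omega$, for linked pairs $(m,V)$, cover $C^\omega$.
By Lemma~\ref{lem:linked}, each of them is included in $W$ or disjoint from $W$.
Hence $W$ is a union of some of them.
The languages $L_{\init,m}$ are regular, and so are the classes of a congruence of finite index.
By (F1), $W$ is $\omega$-regular.
\end{proof}

\section{Applications and limits}\label{sec:app}

\subsection{Lower bounds on strategies}

For a condition that is not $\omega$-regular, the theorem of~\cite{BRV23} rules out chromatic finite memory.
Our proof shows that no amount of memory makes up for a finite supply of moves, already in very simple arenas.

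\begin{corollary}\label{cor:lower}
Let $C$ be finite, and let $W$ be Borel and not $\omega$-regular.
There is a countable arena with an initial state whose winner controls only one state $s$ with several outgoing edges, and every winning strategy uses infinitely many of these edges.
If $\sim$ has finite index, the arena can be chosen so that every winning strategy uses infinitely many of them within a single play.
\end{corollary}
\begin{proof}
Borel conditions are determined in all arenas~\cite{Mar75}, and determinacy is all that we used about the block game.
Otherwise, finite choice was only used for the winner of the arena of Lemma~\ref{lem:index}, and weak finite choice for the winners of the arenas of Lemmas~\ref{lem:compact} and~\ref{lem:threshold}.
In each of these arenas, the winner has at most one state with several outgoing edges.
Since $W$ is not $\omega$-regular, one of these uses must fail.
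If $\sim$ has finite index, Lemma~\ref{lem:index} is not needed, so weak finite choice must fail.
\end{proof}

This applies to the quantitative conditions studied in~\cite{BRV23}.
They show that the condition ``the discounted sum is non-negative'', over $C=\{-k,\ldots,k\}$ and with a rational discount factor $\lambda\in(0,1)$, is $\omega$-regular exactly when $k<1/\lambda-1$ or $1/\lambda$ is an integer.
These are therefore also exactly the parameters for which it is finite-choice determined.
Their mean-payoff condition over $\{-1,1\}$ is prefix-independent and not $\omega$-regular, so the second part of Corollary~\ref{cor:lower} applies to it.

\subsection{Limits of the characterization}

Infinite branching is clearly needed in Theorem~\ref{thm:char}.
We show that its other features are needed too.

\subparagraph*{One-player arenas.}
For chromatic memory, it suffices to test the one-player arenas of both players~\cite{BRV23}.
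There is no such lift for finite choice: the condition $\UP$ is not finite-choice determined (Example~\ref{ex:up}), yet it passes this test.

\begin{proposition}
For the condition $\UP$, the owner of any one-player arena has an optimal finite-choice strategy.
\end{proposition}
\begin{proof}
Let $R$ be the set of states from which the owner can win.
We first find, for each $s\in R$, a winning play $\rho_s$ from $s$ that leaves each state by finitely many distinct edges.
Take any winning play from $s$.
If it visits each state finitely often, we are done.
Otherwise, it consists of a prefix followed by cycles on one state, spelling words $x_0,x_1,\ldots$
If the owner is $\Pl1$, it can repeat one of these cycles forever.
If the owner is $\Pl2$, then $x_ix_j\ne x_jx_i$ for some $i,j$, since pairwise commuting words are powers of a common word.
The words $x_ix_j$ and $x_jx_i$ have the same length, so they have uncountably many infinite products.
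As $\UP$ is countable, one of these products gives a winning play, and this play uses finitely many edges.

Now well-order $R$.
For $t\in R$, let $\mu(t)$ be the least $s$ such that $\rho_s$ visits $t$.
From $t$, the owner follows $\rho_{\mu(t)}$ from its first visit to $t$.
It restarts in the same way whenever it reaches a state with a smaller value of $\mu$.
There are finitely many restarts, so the outcome is winning by prefix-independence.
At a state $t\in R$, only edges of $\rho_{\mu(t)}$ are used.
On all other histories, the owner takes a fixed edge at each state.
\end{proof}

\subparagraph*{One player only, and infinitely many residuals.}
Let $\En$ be the energy condition, consisting of the words over $\{-1,1\}$ all of whose prefixes have a non-negative sum.
The words $1^n$ have distinct residuals, so $\En$ is not $\omega$-regular.
The next proposition shows that finite choice for one player is not enough, and that the finite index cannot be dropped from the third item of Theorem~\ref{thm:char}.
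Its first part is folklore.

\begin{proposition}
For the condition $\En$, player $\Pl1$ has an optimal memoryless strategy in every arena.
Moreover, $\En$ is weakly finite-choice determined.
\end{proposition}
\begin{proof}
Let $\mathrm{cr}(s)\in\IN\cup\{\infty\}$ be the least initial credit with which $\Pl1$ can keep the running sum non-negative from $s$.
Suppose that $\mathrm{cr}(s)$ is finite.
Then $\mathrm{cr}(s')\le\mathrm{cr}(s)+c$ holds for some edge $(s,c,s')$ if $s\in S_1$, and for every such edge if $s\in S_2$.
Fixing one such edge at each of these states of $S_1$ wins from all states with $\mathrm{cr}(s)=0$.

The condition is closed, hence determined, so $\Pl2$ wins from all other states.
It can follow any winning strategy until the sum is negative, and use one fixed edge per state afterwards.
This strategy is weakly finite-choice.
\end{proof}

\subparagraph*{Infinitely many colors without silent edges.}
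Let $\EC$ be the set of eventually constant words over $C=\IN$.
Any parity automaton treats two distinct colors $c$ and $d$ identically, so it cannot separate $c^\omega$ from $(cd)^\omega$.
Hence $\EC$ is not $\omega$-regular.
The strategy of $\Pl2$ below adapts an idea of Casares~\cite{Cas22}, who showed that forbidding silent edges can lower the memory needed for Muller conditions.

\begin{proposition}
In every arena without silent edges, $\EC$ is determined, and both players have optimal strategies that use at most two edges per state.
\end{proposition}
\begin{proof}
We grow a set $X$ of states by transfinite induction, starting from $\emptyset$ and taking unions at limit stages.
Given a color $c$ and a non-empty set $Y\subseteq S\setminus X$, call an edge \emph{good} if it ends in $X$, or if it ends in $Y$ and has color $c$.
We may add $Y$ to $X$ if each state of $Y\cap S_1$ has a good outgoing edge and each state of $Y\cap S_2$ has only good outgoing edges.
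We stop when no set can be added.

From the final set $X$, player $\Pl1$ wins by fixing one good edge per state.
Indeed, the stage at which the current state was added never increases along a play.
It thus stabilizes, and from then on the color is constant.

Let $T=S\setminus X$.
As no singleton can be added, all edges from $T\cap S_1$ stay in $T$, and each state of $T\cap S_2$ has an edge into $T$.
Restrict the arena to $T$.
For each color $c$, player $\Pl2$ can force a color other than $c$ from every state of $T$.
Otherwise, the states from which it cannot would form a set that can be added with color $c$.
Let $\tau_c$ be a memoryless attractor strategy achieving this.

Player $\Pl2$ now plays as follows in $T$.
At a state with outgoing edges of two different colors, it fixes two such edges, and always takes one whose color differs from the previous color.
At a state whose outgoing edges all have the same color $d$, it follows $\tau_d$.
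Suppose that a consistent play is eventually constant, with color $c$.
From some point on, the states of $\Pl2$ that it visits are of the second kind, with $d=c$.
The play then follows $\tau_c$ and sees a color other than $c$, a contradiction.
\end{proof}

\section{Conclusion}

Over finitely many colors, the $\omega$-regular conditions are exactly those for which every countable game can be won, by one of the players, with finitely many moves per state.
The same is true over infinitely many colors when silent edges are allowed.
The finite automaton that is assumed in the theorem of Bouyer, Randour and Vandenhove is thus a consequence of this weaker property.

Two questions remain open.
First, our proof uses determinacy only for the block game.
We do not know whether it is enough to assume that a player who can win can also win with finite choice.
Second, our result concerns both players at once.
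It would be interesting to know whether a single player who can always play optimally with finite choice can also do so with locally finite memory.

\begin{thebibliography}{99}

\bibitem{Arn85}
A.~Arnold.
A syntactic congruence for rational $\omega$-languages.
\emph{Theoretical Computer Science}, 39:333--335, 1985.

\bibitem{BL26}
R.~Berthon and S.~Le~Roux.
Positional determinacy with colored vertices: a 1-to-2-player lift.
arXiv:2607.07415, 2026.

\bibitem{BKSZ20}
M.~Boja\'nczyk, E.~Kelmendi, R.~Stefa\'nski, and G.~Zetzsche.
Extensions of $\omega$-regular languages.
In \emph{LICS}, 2020. arXiv:2002.09393.

\bibitem{BRV23}
P.~Bouyer, M.~Randour, and P.~Vandenhove.
Characterizing omega-regularity through finite-memory determinacy of games on infinite graphs.
\emph{TheoretiCS}, 2, article~1, 2023. arXiv:2110.01276.

\bibitem{BM13}
T.~Brihaye and Q.~Menet.
Simple strategies for Banach--Mazur games and fairly correct systems.
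arXiv:1304.5438, 2013.

\bibitem{Cas22}
A.~Casares.
On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions.
In \emph{CSL}, 2022. arXiv:2105.12009.

\bibitem{CO25a}
A.~Casares and P.~Ohlmann.
Characterising memory in infinite games.
\emph{Logical Methods in Computer Science}, 21(1), 2025. arXiv:2209.12044.

\bibitem{CO25b}
A.~Casares and P.~Ohlmann.
The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives.
In \emph{ICALP}, 2025. arXiv:2502.05840.

\bibitem{CN06}
T.~Colcombet and D.~Niwi\'nski.
On the positional determinacy of edge-labeled games.
\emph{Theoretical Computer Science}, 352:190--196, 2006.

\bibitem{Koz24}
A.~Kozachinskiy.
Infinite separation between general and chromatic memory.
In \emph{LATIN}, 2024. arXiv:2208.02691.

\bibitem{Mar75}
D.~A. Martin.
Borel determinacy.
\emph{Annals of Mathematics}, 102:363--371, 1975.

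\bibitem{Mos84}
A.~W. Mostowski.
Regular expressions for infinite trees and a standard form of automata.
In \emph{Computation Theory}, LNCS 208, pages 157--168, 1984.

\bibitem{Oxt57}
J.~C. Oxtoby.
The Banach--Mazur game and Banach category theorem.
In \emph{Contributions to the Theory of Games III}, pages 159--163. Princeton University Press, 1957.

\bibitem{PP04}
D.~Perrin and J.-\'E. Pin.
\emph{Infinite Words: Automata, Semigroups, Logic and Games}.
Elsevier, 2004.

\bibitem{Pri76}
K.~Prikry.
Determinateness and partitions.
\emph{Proceedings of the American Mathematical Society}, 54:303--306, 1976.

\bibitem{Sil70}
J.~Silver.
Every analytic set is Ramsey.
\emph{Journal of Symbolic Logic}, 35:60--64, 1970.

\bibitem{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science}, 200:135--183, 1998.

\end{thebibliography}

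\end{document}
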